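# Exact Block Updates for Maximum Likelihood Estimation in Structural Equation Models with Latent Variables and Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear structural equation models with latent variables are usually fitted by general-purpose optimizers or by the EM algorithm. We show that the observed-data likelihood can be maximized exactly over all parameters of any one equation, whatever the pattern of latent variables, feedback cycles and correlated errors. The maximizer is a least squares regression on factor scores computed with that equation left out. If this regression would produce a negative error variance, the maximizer is instead a ridge regression whose penalty solves a monotone scalar equation. For conventionally scaled models with independent errors and any positive lower bound on the error variances, the fitted covariance matrices of the resulting block-coordinate algorithm converge from every starting value. For almost all data, their limits converge as the bound is removed, even if no maximum likelihood estimate exists. Near a nondegenerate solution with zero error variances the algorithm converges geometrically, which EM cannot do. Finally, we characterize generic uniqueness of the updates by a graphical condition that can be checked in polynomial time.

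## 1. Introduction

Linear structural equation models (SEMs) explain the covariances of a collection of variables through linear equations with random errors (Bollen, 1989). In many applications some of the variables are latent. Factor analysis, errors-in-variables regression, growth curve models and the LISREL model are of this type, and the equations linking the latent variables may contain feedback cycles.

We consider the computation of maximum likelihood estimates (MLEs) under Gaussian errors. Software relies on Fisher scoring or quasi-Newton steps (Rosseel, 2012; Holst and Budtz-Jørgensen, 2013), which may fail to converge or return negative variances. The EM algorithm (Rubin and Thayer, 1982; Bry, Lavergne and Tami, 2015) respects the parameter space, but it only maximizes a minorant of the likelihood. It is slow when an error variance is estimated to be zero, a situation known as a *Heywood case*.

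When all variables are observed, there is a third option. Drton, Fox and Wang (2019) showed that the likelihood can be maximized in closed form over the parameters of one equation, even in the presence of cycles. Their block-coordinate descent (BCD) extends algorithms of Chaudhuri, Drton and Richardson (2007) and Drton, Eichler and Richardson (2009). Latent variables enter these methods only as correlations among errors, so the constraints of a factor model are not represented. The derivations compute the errors of the remaining equations from the data, which is impossible once variables are hidden.

Our main result, Theorem 1, gives an exact update for all linear SEMs with latent variables whose restrictions do not tie different equations together. Delete equation $i$ and impute the latent variables from the remaining equations. Let $\hat S$ be the second moment matrix of the imputed data, and let $C$ be the covariance matrix of the imputation error. The global maximizer of the likelihood over equation $i$ is then a regression computed from

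$$\hat S+\lambda C,\qquad 0\le\lambda<1 .$$

Here $\lambda=0$ unless this choice leads to a negative error variance, in which case $\lambda$ is the unique root of a scalar equation. The reason is that a change in one equation moves the solution of the whole system along a single fixed direction. This property survives both feedback and marginalization, and it also explains the closed form of Drton, Fox and Wang.

Our second contribution concerns convergence. Theorems 2 and 3 establish convergence of the fitted covariance matrices without assuming identifiability or uniqueness of the updates. Theorem 4 and Proposition 2 separate the algorithm from EM in Heywood cases. Theorem 5 gives the latent-variable counterpart of the half-collider criterion of Drton, Fox and Wang for a single update.

Several ingredients have precedents. In factor analysis, Liu and Rubin (1998) update error variances on the actual likelihood, and Zhao, Yu and Jiang (2008) do so in closed form. Our imputation resembles the cavity distribution of Minka (2001), as well as the combination of regression and Bartlett scores that Skrondal and Laake (2001) use for consistent estimation. Homogeneous row updates for fully observed data appear in source separation (Ono, 2011). The scalar equation is akin to the secular equations of trust region methods (Moré, 1993). To our knowledge, an exact equation-wise update for general latent-variable SEMs has not been given before.

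Section 2 introduces the models, and Section 3 derives the update. Section 4 treats the properties of the algorithm, with proofs in the Appendix. Section 5 discusses limitations.

## 2. Linear structural equation models with latent variables

### 2.1. Basics

Let $G$ be a mixed graph whose vertex set $V=O\cup H$ is partitioned into observed nodes $O\neq\emptyset$ and latent nodes $H$. Directed cycles and bows are allowed. We write $\mathrm{pa}(i)$ for the set of nodes $j$ with $j\to i$, and $\mathrm{sib}(i)$ for the set of nodes $j$ with $j\leftrightarrow i$. The model postulates

$$X=BX+\epsilon,\qquad \epsilon\sim\mathcal N(0,\Omega),$$

where $\beta_{ij}=0$ unless $j\in\mathrm{pa}(i)$, and $\omega_{ij}=0$ unless $j\in\mathrm{sib}(i)\cup\{i\}$. Only $X_O$ is observed.

Coefficients may be fixed at known values or satisfy other affine restrictions within one equation. A latent node without parents or siblings may have its variance fixed at one. We call such a node *standardized*; its equation is never updated. Let $V_0$ be the set of all other nodes without siblings, and let $V_1$ be the set of nodes with siblings.

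### 2.2. The parameter space

The permitted $i$th rows of $I-B$ form an affine space. Let $L_i\subseteq\mathbb R^V$ be its linear span. We write the equations as $AX=\epsilon$, where $A$ has rows $a_i^T$ with $a_i\in L_i$. For invertible $A$, put

$$W=A^{-1},\qquad \Gamma=W\Omega W^T,\qquad \Sigma=\Gamma_{O,O},\qquad K=\Sigma^{-1}.$$

For $\kappa\ge0$, let $\Theta_\kappa$ be the set of such pairs $\theta=(A,\Omega)$ for which $\Omega$ is positive semidefinite with the prescribed zeros, $\Sigma$ is positive definite, and

$$\omega_{ii}\ge\kappa\|a_i\|^2\qquad\text{for } i\in V_0. \tag{2.1}$$

Multiplying an equation by a nonzero constant changes neither $\Gamma$ nor (2.1). Hence a point with all $a_{ii}\neq0$ is an ordinary parameter in a different scaling. Ordinary parameters with positive definite $\Omega$ are dense in $\Theta_0$, so the enlargement does not change the supremum of the likelihood.

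The choice $\kappa=0$ gives the usual estimation problem with Heywood cases included. A small positive *floor* $\kappa$ plays the role of the lower bound on unique variances in factor analysis (Jöreskog, 1967).

### 2.3. Likelihood inference

Let $Y\in\mathbb R^{O\times N}$ be the data matrix. We assume throughout that $S=YY^T/N$ is positive definite. Up to an additive constant and the factor $N/2$, the log-likelihood is

$$\ell(\theta)=\log\det K-\operatorname{tr}(KS).$$

As a function of $\Sigma$, it has compact superlevel sets in the positive definite cone.

When discussing convergence, we scale each equation by a positive constant so that $\|a_i\|=1$. A point is *regular* if $\Omega_{V_1,V_1}$ is positive definite. All points are regular if the errors are independent or if $H=\emptyset$. Near a regular point, $\Theta_\kappa$ is an analytic manifold restricted by the bounds $\omega_{ii}\ge\kappa$, $i\in V_0$. A regular point is *stationary* if the gradient of $\ell$ vanishes there, except that $\partial\ell/\partial\omega_{ii}$ may be negative when the bound on $\omega_{ii}$ is active.

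## 3. Block-coordinate descent with latent variables

### 3.1. Algorithm overview

Fix $\theta\in\Theta_\kappa$ and a node $i$ that is not standardized. Write $-i=V\setminus\{i\}$, and let $A_{-i}$ consist of the corresponding rows of $A$. The *block* of $i$ is the set of points in $\Theta_\kappa$ that share $A_{-i}$ and $\Omega_{-i,-i}$ with $\theta$. An update maximizes $\ell$ over the block. It thus refits all coefficients, error covariances and the error variance of equation $i$.

Let

$$w=We_i,\qquad u=w_O$$

be the total effects of $\epsilon_i$ on all variables and on the observed variables. The vector $w$ spans the kernel of $A_{-i}$, so changing equation $i$ changes $X$ only by a random multiple of $w$. If $u=0$, the likelihood is constant on the block and we leave $\theta$ unchanged. For the rest of this section, assume $u\ne0$.

### 3.2. Block update problem

Let $\kappa_i=\kappa$ for $i\in V_0$, and $\kappa_i=0$ otherwise. Let $\mathcal A$ be the affine space of pairs $\alpha=(a,g)\in L_i\times\mathbb R^{-i}$ with

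$$a^Tw=1,\qquad (\Omega_{-i,-i}\,g)_j=0\quad\text{for all } j\notin\mathrm{sib}(i)\cup\{i\}.$$

**Lemma 1.** *Up to scaling of equation $i$, the block consists of the points $\theta'$ with*

$$a_i'=a,\qquad \Omega'_{-i,i}=\Omega_{-i,-i}\,g,\qquad \omega'_{ii}=s+g^T\Omega_{-i,-i}\,g, \tag{3.1}$$

*where $(a,g)\in\mathcal A$, $s\ge\kappa_i\|a\|^2$, and the resulting matrix $\Sigma'$ is positive definite.*

*Proof.* By Cramer's rule, $\det A'=(a^Tw)\det A$. So $A'$ is invertible exactly when the equation can be scaled to have $a^Tw=1$. The matrix $\Omega'$ is positive semidefinite exactly when $\Omega'_{-i,i}$ lies in the range of $\Omega_{-i,-i}$ and the generalized Schur complement $s$ is nonnegative. If $i\in V_0$, then $\omega_{ii}'=s$, which accounts for (2.1). ∎

The conditional mean of $X$ given $X_O$ is $M_0X_O$, and the conditional covariance matrix is $C_0$, where

$$M_0=\Gamma_{V,O}K,\qquad C_0=\Gamma-\Gamma_{V,O}K\Gamma_{O,V}.$$

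We correct both by a term of rank one. With $r=w-M_0u$ and $z=Ku/(u^TKu)$, define

$$M=M_0+rz^T,\qquad C=C_0+\frac{rr^T}{u^TKu}. \tag{3.2}$$

By the Sherman–Morrison formula, these are the limits of $M_0$ and $C_0$ as $\omega_{ii}\to\infty$. We therefore call $\hat X=MY$ the *scores with equation $i$ left out*. Note that $\hat X_O=Y$ and $Mu=w$.

For a point given by (3.1), put

$$x=a-A_{-i}^Tg,\qquad b=M^Tx,\qquad v=s+x^TCx. \tag{3.3}$$

Since $A_{-i}w=0$, we have $b^Tu=x^Tw=1$.

**Lemma 2.** *The matrix $\Sigma'$ is positive definite if and only if $v>0$. In that case*

$$K'=K^\circ+\frac{bb^T}{v},\qquad \ell(\theta')=\ell^\circ-\log v-\frac{b^TSb}{v}, \tag{3.4}$$

*where $K^\circ$ and $\ell^\circ$ are constant on the block and $K^\circ u=0$.*

*Proof.* Let $F$ be a matrix with $|O|-1$ rows whose kernel is spanned by $u$. Under $\theta$, consider

$$U=FX_O,\qquad D=X-MX_O=(X-M_0X_O)-r\,z^TX_O .$$

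The vector $X-M_0X_O$ is uncorrelated with $X_O$. The variable $z^TX_O$ has variance $1/(u^TKu)$, and it is uncorrelated with $U$ because $\Sigma z$ is a multiple of $u$. Hence $\operatorname{Var}(D)=C$ and $\operatorname{Cov}(D,U)=0$.

The linear maps $X\mapsto U$ and $X\mapsto D$ both send $w$ to zero. They therefore factor through $A_{-i}X=\epsilon_{-i}$. Consequently, $U$ and $D$ are the same functions of $\epsilon_{-i}$ at every point of the block, and their joint distribution does not change.

Under $\theta'$, the variable $\eta=x^TX=\epsilon_i-g^T\epsilon_{-i}$ has variance $s$ and is uncorrelated with $\epsilon_{-i}$. It follows that

$$b^TX_O=\eta-x^TD$$

has variance $v$ and is uncorrelated with $U$. The map $y\mapsto(Fy,b^Ty)$ thus transforms $\Sigma'$ into the block diagonal matrix with blocks $F\Sigma F^T$ and $v$. Its determinant is a fixed nonzero multiple of $b^Tu=1$. This proves the claims, with $K^\circ=F^T(F\Sigma F^T)^{-1}F$. ∎

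Let $\hat S=\hat X\hat X^T/N$, and define two convex quadratic functions on $\mathcal A$:

$$R(\alpha)=x^T\hat Sx=b^TSb,\qquad P(\alpha)=x^TCx+\kappa_i\|a\|^2 .$$

The first is the mean squared residual of equation $i$ in the imputed data, with the other errors entering as covariates through $g$. It is bounded away from zero because $b^Tu=1$ and $S$ is positive definite. By Lemmas 1 and 2, the block update problem is

$$\text{minimize}\quad \log v+\frac{R(\alpha)}{v}\qquad\text{subject to}\quad \alpha\in\mathcal A,\quad v\ge P(\alpha),\quad v>0. \tag{3.5}$$

### 3.3. Solution by ridge regression

For $\lambda\ge0$, define

$$h(\lambda)=\min_{\alpha\in\mathcal A}\{R(\alpha)+\lambda P(\alpha)\},$$

and let $\alpha(\lambda)$ be a minimizer. If there are several least squares solutions at $\lambda=0$, choose one that minimizes $P$.

**Theorem 1.** *Consider any mixed graph, any set of latent nodes, any $\theta\in\Theta_\kappa$, and any node $i$ as in Section 3.1 with $u\neq0$. If $P(\alpha(0))\le R(\alpha(0))$, put $\lambda^\star=0$. Otherwise let $\lambda^\star$ solve*

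$$h(\lambda)=h'(\lambda). \tag{3.6}$$

*(i) In the second case, (3.6) has exactly one nonnegative solution, and it lies in $(0,1)$. Newton's method started at zero converges to it monotonically and quadratically.*

*(ii) The point $\theta^\star$ given by $\alpha^\star=\alpha(\lambda^\star)$ and $v^\star=h(\lambda^\star)$ maximizes $\ell$ over the block. Every point $\theta'$ of the block satisfies*

$$\ell(\theta^\star)-\ell(\theta')\ \ge\ \frac{v^\star}{v}-1-\log\frac{v^\star}{v}+\frac{(b-b^\star)^TS(b-b^\star)}{v}. \tag{3.7}$$

*In particular, the updated covariance matrix is unique.*

*(iii) In the coordinates $(\alpha,v)$, the superlevel sets of $\ell$ in the block are convex. Every local maximizer in the block is a global one.*

*Proof.* (i) Two positive semidefinite forms can be diagonalized simultaneously by congruence. As $R$ and $P$ are bounded below, there are affine coordinates on $\mathcal A$ in which

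$$R=r_0+\sum_k r_k(\alpha_k-\rho_k)^2,\qquad P=p_0+\sum_kp_k(\alpha_k-\pi_k)^2,$$

with scalars $r_0>0$ and $p_0,r_k,p_k\ge0$. Minimizing coordinatewise gives

$$h(\lambda)=r_0+\lambda p_0+\sum_{k:\,r_kp_k>0}\frac{\lambda r_kp_k(\rho_k-\pi_k)^2}{r_k+\lambda p_k},$$

$$h'(\lambda)=P(\alpha(\lambda))=p_0+\sum_{k:\,r_kp_k>0}\frac{r_k^2p_k(\rho_k-\pi_k)^2}{(r_k+\lambda p_k)^2}.$$

The second identity also holds at $\lambda=0$, by our choice of $\alpha(0)$.

We see that $h>0$, $h'\ge0$, $h''\le0$ and $h'''\ge0$. So $\psi=h-h'$ is nondecreasing and concave, and $\psi(1)=R(\alpha(1))>0$. Wherever $\psi\le0$, we have $\psi'\ge h'\ge h>0$. If $\psi(0)<0$, then $\psi$ therefore has a unique root, which is simple and lies in $(0,1)$. By concavity, Newton's iterates increase to the root without passing it. Simplicity of the root gives the quadratic rate.

(ii) In both cases $v^\star\ge P(\alpha^\star)$ and $\lambda^\star P(\alpha^\star)=\lambda^\star v^\star$. Thus $(\alpha^\star,v^\star)$ is feasible, and $R(\alpha^\star)=(1-\lambda^\star)v^\star$. Its objective value in (3.5) is $\log v^\star+1-\lambda^\star$.

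Let $(\alpha,v)$ be feasible. Expand the quadratic $R+\lambda^\star P$ at its minimizer, and drop the nonnegative second-order term of $P$. This gives

$$R(\alpha)+\lambda^\star v\ \ge\ R(\alpha)+\lambda^\star P(\alpha)\ \ge\ v^\star+(b-b^\star)^TS(b-b^\star).$$

Divide by $v$, add $\log v-\lambda^\star$, and subtract the objective value at $(\alpha^\star,v^\star)$. The result is (3.7). Its right side is nonnegative and vanishes only if $(b,v)=(b^\star,v^\star)$. By (3.4), this pair determines the covariance matrix.

(iii) The objective in (3.5) is at most $c$ if and only if

$$R(\alpha)+v\log v-cv\le0 .$$

The left side is convex in $(\alpha,v)$, and the feasible set is convex. If the left side is zero at one feasible point and negative at another, it is negative on the segment between them, apart from the first point. So the first point is not a local optimum. ∎

The block also has a simple description in terms of covariance matrices.

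**Proposition 1.** *The covariance matrices $\Sigma'$ in a block form a convex set.*

*Proof.* The vector $X^\circ=X-w\epsilon_i$, formed under $\theta$, is a function of $\epsilon_{-i}$. Let $\Gamma^\circ$ be its covariance matrix. Under $\theta'$, the solution of the equations is $X^\circ+w(\eta-x^TX^\circ)$. Hence

$$\Sigma'=\Gamma^\circ_{O,O}-ux^T\Gamma^\circ_{V,O}-\Gamma^\circ_{O,V}xu^T+\tau uu^T,\qquad \tau=s+x^T\Gamma^\circ x .$$

This expression is affine in $(\alpha,\tau)$. The constraints $\tau\ge\kappa_i\|a\|^2+x^T\Gamma^\circ x$ and $\Sigma'\succ0$ are convex. ∎

It follows that block updates are convex problems for unweighted, generalized and weighted least squares estimation as well.

### 3.4. The algorithm

**Algorithm 1.** Start at any $\theta_0\in\Theta_\kappa$ and repeat the following steps.

1. Select a node $i$ that is not standardized, and compute $w$ and $u$. If $u=0$, make no change.
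2. Compute $M$ and $C$ from (3.2), and find the least squares solution $\alpha(0)$.
3. If $P(\alpha(0))\le R(\alpha(0))$, set $\lambda^\star=0$. Otherwise solve (3.6).
4. Update equation $i$ by (3.1), with $(a,g)=\alpha(\lambda^\star)$ and $s=h(\lambda^\star)-x^TCx$. Then divide the equation by $\|a\|$.

*Remark 1.* Let $\kappa=0$, and let the columns of $E$ be a basis of the linear span of the vectors $x$ in (3.3). When the inverse exists, the regression is

$$x(\lambda)\ \propto\ E\,\{E^T(\hat S+\lambda C)E\}^{-1}E^Tw,$$

scaled so that $x^Tw=1$. Without latent variables, $\hat S=S$ and $C=0$. The update then minimizes $x^TSx/(x^Tw)^2$, which is the ratio minimized by Drton, Fox and Wang (2019).

*Remark 2.* An update changes $W$, $\Gamma$ and $K$ by matrices of rank at most two. With independent errors, it therefore takes $O(|V|^2\dim L_i)$ operations, apart from diagonalizing two forms of order at most $\dim L_i$ and solving (3.6).

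**Example 1.** Let $i$ be an observed node without children or siblings whose parents are latent factors, and let $\kappa=0$. The scores $\hat X_{\mathrm{pa}(i)}$ are the regression scores based on the *other* observed variables. The update regresses $Y_i$ on them and subtracts $\beta^TC_{\mathrm{pa}(i),\mathrm{pa}(i)}\beta$ from the residual variance, provided that the result is nonnegative.

For a Heywood case, take one standardized factor with two indicators. Suppose the first indicator currently has loading one and error variance one, and let

$$S=\begin{pmatrix}2&3\\3&5\end{pmatrix}.$$

In the update of the second indicator, the factor score is $Y_1/2$ and its error variance is $1/2$. Hence $R(\beta)=5-3\beta+\beta^2/2$ and $P(\beta)=\beta^2/2$. Least squares gives $\beta=3$ and the error variance $-4$. Equation (3.6) reads

$$5-\frac{9}{2(1+\lambda)}=\frac{9}{2(1+\lambda)^2},$$

so $\lambda^\star=1/2$. The exact update is $\beta=2$ with error variance zero. Its objective value in (3.5) is about $1.19$, whereas keeping $\beta=3$ and truncating the variance at zero gives about $1.62$.

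## 4. Properties of the algorithm

### 4.1. Convergence

The likelihood never decreases along Algorithm 1. However, updates in a fixed cyclic order need not lead to stationary points when they are not unique (Powell, 1973). We therefore borrow from the maximum block improvement method (Chen et al., 2012; Li, Uschmajew and Zhang, 2015).

Call a step *greedy* if no other node would have given a larger increase in $\ell$. A schedule is *admissible* if its greedy steps have positive lower density among all steps. Adding one greedy step to each sweep through the nodes gives an admissible schedule. So does choosing nodes independently and uniformly at random, almost surely, because each step is then greedy with conditional probability at least $1/|V|$. We assume an admissible schedule from now on.

**Theorem 2.** *Consider any model from Section 2 and any $\kappa\ge0$. If the iterates $\theta_t$ stay in a compact set of regular points, then*

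$$\sum_t\|\Sigma_{t+1}-\Sigma_t\|<\infty .$$

*The limit of $\Sigma_t$ is the covariance matrix of a stationary accumulation point of $(\theta_t)$. The likelihood values approach their limit at rate $O(t^{-p})$ for some $p>1$.*

The compactness assumption can be removed when the latent variables are scaled in the customary way. A *marker* for a latent node $j$ is a child $m$ with the following properties: $\beta_{mj}$ is fixed at one, $m$ lies on no directed cycle, and any other parents of $m$ are standardized nodes that are not ancestors of $j$. The typical marker is an indicator $X_m=X_j+\epsilon_m$.

We call a model *scaled* if it has no bidirected edges and every latent node is standardized or has a marker. Scaled models allow arbitrary feedback among the nodes that are not markers. Correlations can be introduced through standardized common parents.

**Theorem 3.** *Consider a scaled model.*

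*(i) For every $\kappa>0$, every $S$ and every starting value, the conclusions of Theorem 2 hold. They also hold for $\kappa=0$ if $H=\emptyset$, or if all edges point from standardized nodes to observed nodes.*

*(ii) Let $\kappa_k\downarrow0$. Let $\theta^{(k)}$ be a stationary accumulation point of the run with floor $\kappa_k$ started at $\theta^{(k-1)}$. For all $S$ outside a null set that depends only on the model, the matrices $\Sigma(\theta^{(k)})$ converge to a positive definite limit.*

The last case in (i) includes exploratory factor analysis and orthogonal factor models with any pattern of zero loadings. Part (ii) does not require the likelihood to attain its supremum. Attainment is a delicate question even without latent variables (Drton, Fox, Käufl and Pouliot, 2019).

### 4.2. Heywood cases

The next result applies in particular with $\kappa=0$.

**Theorem 4.** *Fix any model and any $\kappa\ge0$. The following holds for almost all $S$. Let $\theta^*$ be a regular local maximizer at which the Fisher information is nonsingular. If Algorithm 1 starts sufficiently close to $\theta^*$, then $\theta_t\to\theta^*$ at a geometric rate. If $i\in V_0$ and $\omega^*_{ii}=\kappa$, then $\omega_{ii}=\kappa$ exactly from the first update of node $i$ onward.*

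The slowness of EM near the boundary is well known. The following version of this fact covers all generalized EM algorithms (Dempster, Laird and Rubin, 1977) that take $X$ as the complete data.

**Proposition 2.** *Let $(\theta_t)$ have positive definite $\Omega_t$, and suppose that no step decreases the expected complete-data log-likelihood computed at the current iterate. If $\theta_t\to\theta^*\in\Theta_0$ and $\Omega^*$ is singular, then $\ell(\theta^*)-\ell(\theta_t)$ is not $O(t^{-p})$ for any $p>1$.*

In a Heywood case, EM thus cannot reach even the rate that Theorem 2 guarantees without any nondegeneracy assumption.

### 4.3. Uniqueness of updates and identifiability

Updates always exist and always determine $\Sigma$. We now ask when they determine the parameters. In this subsection $\kappa=0$, $A=I-B$, and no coefficient or variance is fixed.

A *trek* from $j$ to $o$ is a pair of possibly trivial directed paths whose initial nodes are equal or are joined by a bidirected edge. Its left path ends at $j$, and its right path ends at $o$.

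**Theorem 5.** *For a node $i$, the following statements are equivalent.*

*(a) There is a trek from each $j\in\mathrm{pa}(i)$ to $O$, and a directed path from each $k\in\mathrm{sib}(i)\cup\{i\}$ to $O$, with two properties. The left paths of the treks are pairwise vertex-disjoint. The right paths, together with the directed paths, are pairwise vertex-disjoint.*

*(b) For generic $(B,\Omega)$ and every $S$, the maximizer over the block of $i$ is unique up to scaling of the equation.*

*(c) For generic $(B,\Omega)$, equation $i$ is determined up to scaling by $\Sigma$ and the other equations.*

*If (a) fails, then no parameter with positive definite $\Omega$ is locally identifiable, even given the other equations. Condition (a) can be checked at all nodes in $O(|V|^4)$ operations.*

**Example 2.** Let two latent variables $j_1,j_2$ be joined by $j_1\to j_2$, $j_2\to j_1$ and $j_1\leftrightarrow j_2$. Give each $j_k$ an observed cause $c_k$ and observed indicators, one of which is $m_k$. At $i=j_1$, take the directed paths $j_1\to m_1$ and $j_2\to m_2$, the trivial trek at $c_1$, and the trek $j_2\leftarrow c_2$. These verify (a). If $c_2$ is removed, the right path of every trek from $j_2$ starts at $j_1$, $j_2$ or $c_1$. All three are already in use, so (a) fails no matter how many indicators there are.

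## 5. Discussion

In a linear SEM, the likelihood problem for one equation remains a regression when variables are hidden. The latent variables are imputed from the other equations, and nonnegativity of the error variance is enforced by one ridge parameter. The unimodality in Theorem 1 does not extend to joint updates of two equations, because the bivariate seemingly unrelated regressions likelihood can be multimodal (Drton and Richardson, 2004).

The convergence results concern stationary points and do not guarantee a global maximum. Outside the class of scaled models, they require the compactness assumption of Theorem 2. In particular, we make no stationarity claim when the covariance matrix of the correlated errors becomes singular. Restrictions that tie several equations together are not covered. We have not carried out numerical experiments, and the comparison with EM concerns rates of convergence only.

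## Appendix A. Proofs for Section 4

We write $f=-\ell$ and $\Delta_t=\ell(\theta_{t+1})-\ell(\theta_t)$. The remaining increase in the likelihood is $\delta_t=\sum_{k\ge t}\Delta_k$. The letter $c$ denotes positive constants that do not depend on $t$ and may change from line to line.

### A.1. Two estimates

**Lemma 3.** *Along any run of Algorithm 1, $\|\Sigma_{t+1}-\Sigma_t\|^2\le c\,\Delta_t$.*

*Proof.* All $\Sigma_t$ lie in a compact subset of the positive definite cone. Consider a step with $u\ne0$. Replacing $(u,b,v)$ by $(u/\|u\|,\|u\|b,\|u\|^2v)$ changes neither $bb^T/v$ nor (3.7). We may thus assume $\|u\|=1$.

By (3.4), $1/v=u^TKu$ and $b=vKu$, both before and after the step. So $b$, $v$ and $1/v$ are uniformly bounded. Inequality (3.7) now gives

$$\Delta_t\ge c\,(|v-v^\star|^2+\|b-b^\star\|^2)\ge c\,\|K_{t+1}-K_t\|^2 .$$

Matrix inversion is Lipschitz on compact subsets of the cone, which proves the claim. ∎

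**Lemma 4.** *If $\Delta_t\ge0$ and $\delta_t=O(t^{-p})$ with $p>1$, then $\sum_t\sqrt{\Delta_t}<\infty$.*

*Proof.* By the Cauchy–Schwarz inequality, the sum over $2^k\le t<2^{k+1}$ is at most $(2^k\delta_{2^k})^{1/2}=O(2^{-k(p-1)/2})$. ∎

### A.2. Proof of Theorem 2

For $i\in V_0$, let $d_i=\partial f/\partial\omega_{ii}$ and $\chi_i=d_i\min(d_i,\omega_{ii}-\kappa)$. Let $\nabla'f$ be the gradient in the remaining variables, namely, the unit vectors $a_i$ and the free entries of $\Omega_{V_1,V_1}$. The function

$$\chi=\|\nabla'f\|^2+\sum_{i\in V_0}\chi_i$$

is continuous and nonnegative, and it vanishes exactly at the stationary points.

On a neighborhood of the compact set containing the iterates, $f$ has bounded first and second derivatives. Uniformly small perturbations that respect the floors remain feasible. Hence there is a constant $\Lambda\ge1$ such that subtracting $\min(d_i/\Lambda,\omega_{ii}-\kappa)$ from $\omega_{ii}$ decreases $f$ by at least $\chi_i/(2\Lambda)$. Likewise, a short gradient step in one unit vector, or in one free entry of $\Omega_{V_1,V_1}$, decreases $f$ by at least a constant times the squared partial gradient. Each of these moves stays within a block. At a greedy step, therefore,

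$$\Delta_t\ge c\,\chi(\theta_t). \tag{A.1}$$

Since $\Delta_t\to0$, every accumulation point along the greedy steps is stationary.

Substitute $\omega_{ii}=\kappa+\sigma_i^2$ for $i\in V_0$. This turns $f$ into an analytic function $\tilde f$ on a manifold without boundary. As $d_i$ and $\omega_{ii}$ are bounded,

$$(\partial\tilde f/\partial\sigma_i)^2=4(\omega_{ii}-\kappa)d_i^2\le c\,\chi_i .$$

By (A.1), each greedy step satisfies

$$\Delta_t\ge c\,\|\nabla\tilde f(\theta_t)\|^2. \tag{A.2}$$

The gradient inequality of Łojasiewicz (1965) states that near any point $\theta^*$, an analytic function satisfies $\|\nabla\tilde f\|\ge c\,|\tilde f-\tilde f(\theta^*)|^\vartheta$ for some $\vartheta<1$. The accumulation points of the iterates form a compact set on which $\tilde f$ is constant. A finite cover of this set gives a common exponent $\vartheta\in(1/2,1)$ such that

$$\delta_{t+1}\le\delta_t-c\,\delta_t^{2\vartheta}$$

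at all sufficiently late greedy steps.

Unless $\delta_t$ reaches zero, $\delta_t^{1-2\vartheta}$ thus increases by at least a fixed amount at each such step. It does not decrease at the other steps. Admissibility yields $\delta_t=O(t^{-p})$ with $p=1/(2\vartheta-1)>1$. Lemmas 3 and 4 complete the proof. ∎

### A.3. Proof of Theorem 3

(i) All points are regular, so it suffices to show that the superlevel sets of $\ell$ in $\Theta_\kappa$ are compact. On such a set, $\Sigma$ and $K$ are bounded.

Let $m$ be a marker for $j$. Since $m$ lies on no cycle, $a_{mm}$ is a factor of $\det A$ and is nonzero. Thus $X_m-X_j$ is a linear combination of $\epsilon_m$ and of errors of standardized nodes. None of these nodes has a directed path to $j$, so the corresponding entries in row $j$ of $W$ vanish. It follows that $\Gamma_{jj}\le\Gamma_{mm}$. A chain of markers cannot repeat a node, and so it ends at an observed node. Hence $\Gamma$ is bounded, and so is $\Omega=A\Gamma A^T$.

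If $\kappa>0$, then $\Gamma\succeq\min(\kappa,1)WW^T$, so $W$ is bounded. Every limit of points in the superlevel set therefore has invertible $A$ and belongs to the set. This proves compactness.

Now let $\kappa=0$. If $H=\emptyset$, then $\omega_{ii}=a_i^T\Sigma a_i$ is bounded away from zero, and the same argument applies. If all edges point from standardized nodes to observed nodes, then $\Sigma_{ii}\ge\sum_j\beta_{ij}^2$ for $i\in O$. So $B$ is bounded, and again $W$ is bounded.

(ii) Write $\ell_S(\Sigma)$ for the log-likelihood. Let $\mathcal L(S)$ be the set of positive definite limits of covariance matrices of stationary points, along any sequence of positive floors tending to zero. The values $\ell(\theta^{(k)})$ are nondecreasing. So the matrices $\Sigma(\theta^{(k)})$ stay in a compact subset of the cone, and their accumulation points lie in $\mathcal L(S)$ and share one likelihood value. It suffices to show that $\ell_S$ is injective on $\mathcal L(S)$ for almost all $S$.

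All sets and functions involved are definable in the real field with exponentiation, which is o-minimal (Wilkie, 1996). We use definable choice, the monotonicity theorem and $C^1$ cell decomposition (van den Dries, 1998). In particular, a definable set that is not null has interior.

Suppose injectivity fails on an open set of matrices $S$. Choose definable functions $\Sigma_1(S)\ne\Sigma_2(S)$ with values in $\mathcal L(S)$ and with equal likelihoods. Let $K_1(S),K_2(S)$ be their inverses.

Stationary points exist for each $\kappa>0$, by (i). Let $\gamma_j(S,\kappa)$ be the distance from $\Sigma_j(S)$ to the set of their covariance matrices. Its lower limit as $\kappa\to0$ is zero, so by the monotonicity theorem it tends to zero. Choose definably a stationary point $\theta_j(S,\kappa)$ whose covariance matrix is within $\gamma_j(S,\kappa)+\kappa$ of $\Sigma_j(S)$.

By cell decomposition, there are an open ball $\mathcal U$ and $\kappa_0>0$ such that the following hold on $\mathcal U\times(0,\kappa_0)$:

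- the functions $\theta_j$ are $C^1$, and their sets of active bounds are constant;
- the functions $K_j$ are continuous and bounded;
- $\|K(\theta_j(S,\kappa))-K_j(S)\|\le1$.

For fixed $\kappa$, the derivative of $\theta_j$ in $S$ leaves the active coordinates unchanged. Stationarity therefore gives

$$\nabla_S\big[\ell_S(\Sigma(\theta_j(S,\kappa)))\big]=-K(\theta_j(S,\kappa)).$$

Integrate along segments in $\mathcal U$ and let $\kappa\to0$. By dominated convergence, the function $S\mapsto\ell_S(\Sigma_j(S))$ has gradient $-K_j(S)$. These two functions coincide, so $K_1=K_2$, a contradiction. ∎

### A.4. Proof of Theorem 4

The Fisher information is nonsingular exactly when the partial derivatives of $K$ in local coordinates are linearly independent. Consider the regular points with this property and a given set of active bounds. They form a manifold $\mathcal F$, say of dimension $n$.

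In any coordinate, $\partial f=\operatorname{tr}\{(S-\Sigma)\,\partial K\}$. Hence the map that sends $(\theta,S)$ to the gradient of $f$ along $\mathcal F$ is a submersion into $\mathbb R^n$. By Sard's theorem in its parametric form, all critical points on $\mathcal F$ have nonsingular Hessian for almost all $S$. Appending $d_i$ for an active bound gives a submersion into $\mathbb R^{n+1}$. For almost all $S$ this map has no zero on $\mathcal F$, since $\mathcal F$ has dimension $n$.

Outside a null set of matrices $S$, the point $\theta^*$ therefore has positive definite Hessian along $\mathcal F$, and $d_i>0$ for all active bounds. So $\tilde f$ has positive definite Hessian at $\theta^*$. Choose a compact neighborhood $\mathcal N$ of $\theta^*$ in $\Theta_\kappa$, consisting of regular points, on which these $d_i$ stay positive and

$$\|\nabla\tilde f\|^2\ge c\,\{f-f(\theta^*)\},\qquad f-f(\theta^*)\ge c\,\|\theta-\theta^*\|^2 .$$

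Start in $\mathcal N$ at a point where $f$ is smaller than on the relative boundary of $\mathcal N$. By Theorem 1(iii), each iterate is joined to the next by a path along which $f$ does not exceed its initial value. Hence the iterates never leave $\mathcal N$. By (A.2), every greedy step reduces $f-f(\theta^*)$ by a fixed factor. Admissibility and the second inequality above give geometric convergence of $\theta_t$.

After an update of node $i$, the variance $\omega_{ii}$ is optimal given all other parameters. If $d_i>0$ on $\mathcal N$, this forces $\omega_{ii}=\kappa$. Updates of other nodes do not change $\omega_{ii}$. ∎

### A.5. Proof of Proposition 2

Since $\Omega^*$ is singular and $\Sigma^*$ is not, $H$ is nonempty. Let $T_t$ be the conditional covariance matrix of $X_H$ given $X_O$ under $\theta_t$. Then $\det T_t=\det\Gamma_t/\det\Sigma_t\to0$.

By the basic EM identity, $\Delta_t$ is at least twice the average Kullback–Leibler divergence between the conditional distributions of $X_H$ under $\theta_t$ and $\theta_{t+1}$. Put $\xi_t=|H|^{-1}\log\det(T_{t+1}^{-1}T_t)$. Dropping the contribution of the means and using the arithmetic–geometric mean inequality, we obtain

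$$\Delta_t\ \ge\ \operatorname{tr}(T_{t+1}^{-1}T_t)-|H|-|H|\xi_t\ \ge\ |H|\,(e^{\xi_t}-1-\xi_t).$$

As $\Delta_t\to0$, we have $|\xi_t|\le c\sqrt{\Delta_t}$ for large $t$. But $\sum_t\xi_t=\infty$, because $\det T_t\to0$. So $\sum_t\sqrt{\Delta_t}=\infty$, and Lemma 4 proves the claim. ∎

### A.6. Proof of Theorem 5

Let $\Omega$ be positive definite, and consider

$$J=\big(\,\Gamma_{O,\mathrm{pa}(i)}\ \big|\ W_{O,\mathrm{sib}(i)\cup\{i\}}\,\big).$$

We first show that $J$ has full column rank if and only if $u\ne0$ and the map $\alpha\mapsto b$ is injective on $\mathcal A$. Since $u$ is a column of $J$, we may assume $u\ne0$.

A direction in $\mathcal A$ has the form $(d-(d^Tw)a_i,\ g)$ for a unique vector $d$ supported on $\mathrm{pa}(i)$. It changes $x$ by $y=d-A^T\tilde g$, where $\tilde g_{-i}=g$ and $\tilde g_i=d^Tw$. Since $y^Tw=0$, formula (3.2) gives

$$M^Ty=(K-zu^TK)\,\Gamma_{O,V}\,y .$$

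This vanishes exactly when

$$\Gamma_{O,V}\,y=\Gamma_{O,V}\,d-W_{O,V}\,\Omega\tilde g$$

is a multiple of $u=W_{O,i}$. The vector $\Omega\tilde g$ is supported on $\mathrm{sib}(i)\cup\{i\}$. Because $\Omega_{-i,-i}$ is invertible, the map $(d,g)\mapsto(d,(\Omega\tilde g)_{\mathrm{sib}(i)})$ is a linear bijection onto $\mathbb R^{\mathrm{pa}(i)}\times\mathbb R^{\mathrm{sib}(i)}$. So a nonzero direction leaves $b$ unchanged exactly when the columns of $J$ are dependent.

Suppose $J$ has full column rank. By (3.4), $\Sigma'$ determines $(b,v)$, and hence $\alpha$ and $s$. By Theorem 1(ii), the update is then unique.

Suppose instead that $J$ does not have full column rank. If $u=0$, we can vary $\omega_{ii}$ without changing $\Sigma$. Otherwise, move $\alpha$ along a direction that fixes $b$, and adjust $s>0$ to keep $v$ constant. In either case the block contains a curve through $\theta$ with constant $\Sigma$. Local identifiability fails, and the update is not unique for $S=\Sigma$. Statements (b) and (c) are therefore both equivalent to $J$ having full column rank generically.

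To determine the generic rank, add a new source node $k'$ and an edge $k'\to k$ for each $k\in\mathrm{sib}(i)\cup\{i\}$. The covariance of $X_O$ with $X_{k'}$ is a generically nonzero multiple of $W_{O,k}$. The effect of the new nodes on $\Gamma$ is only to increase diagonal entries of $\Omega$. So $J$ has the same generic rank as the matrix of covariances between $O$ and the set $Q$ consisting of $\mathrm{pa}(i)$ and the new nodes.

We apply the trek separation theorem (Sullivant, Talaska and Draisma, 2010; for cyclic graphs, Draisma, Sullivant and Talaska, 2013). It states that this generic rank is the largest number of treks from $Q$ to $O$ with pairwise disjoint left paths and pairwise disjoint right paths. A trek from $k'$ has a trivial left path, and its right path consists of $k'\to k$ followed by a directed path from $k$ to $O$. In a system covering $Q$, no other trek can use $k'$. Such a system is thus exactly what (a) requires.

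Finally, form a network from two copies of $V$. Reverse the directed edges in the first copy and retain them in the second. Join $j$ in the first copy to $k$ in the second if $j=k$ or $j\leftrightarrow k$. The sources are $\mathrm{pa}(i)$ in the first copy and $\mathrm{sib}(i)\cup\{i\}$ in the second, and the sinks are $O$ in the second copy. Condition (a) asks for vertex-disjoint paths from all sources to the sinks. This is decided by $O(|V|)$ searches for an augmenting path, each of cost $O(|V|^2)$. Repeating the computation at every node takes $O(|V|^4)$ operations. ∎
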